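# Hearing a Decision Problem Through an Unknown Generic Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian agent with finitely many states and undominated actions can buy $k$ conditionally independent draws from one finite experiment, her *source*. We observe only what each sample size is worth to her. For any number of states and almost every source, these values identify every decision problem if and only if the source is *spanning*, that is, able to move log-odds in every direction. Our main result does not require the source to be known. Take almost any spanning source, and any problem in which no action is optimal in two states. The same sequence then determines the number of states, the number of signals, the signal probabilities, and the prior-weighted payoffs, up to labels and an action-independent payoff. This uniqueness holds among all such problems paired with sources that are generic or no larger than the true one. Finally, near a known generic spanning source, finitely many sample sizes give Lipschitz-stable identification of bounded problems in which each action is somewhere best by a fixed margin.

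***Keywords:*** Value of Information, Demand for Information, Identification, Large Deviations

***JEL Classifications:*** C44; D81; D83

## 1 Motivation

How much does a buyer of data give away by saying what data are worth to her? Whitmeyer (2024) shows that every finite decision problem is identified by some finite list of comparisons of experiments, a few of them cardinal. The experiments on that list are built from the problem itself: their posteriors sit at the corners of the regions on which the various actions are optimal. The observer must therefore know the answer in order to ask the questions.

An actual buyer typically has one source of information and chooses how much of it to buy. An observer may learn the value $W(k)$ of each sample size $k$. He may not know how she interprets the signals, or even how many states she has in mind. The sequence $W(1),W(2),\dots$ is the natural counterpart of the spectrum of Kac's (1966) drum, and we ask what can be heard in it.

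One might expect very little. The sequence has a single index, whereas beliefs have many dimensions. Moreover, its behavior for large $k$ is governed by the one pair of states that is hardest to tell apart (Moscarini and Smith (2002)).

We have three results. Theorem 3.4 concerns a known generic source. With any number of states, the sequence identifies every finite decision problem exactly when the source is spanning. Theorem 4.4, the main result, concerns an unknown generic spanning source. If no action is optimal in two states, the sequence identifies the state space, the source and the problem together. Rival explanations must satisfy the same condition on actions, and their sources must be generic or no larger than the true one. Theorem 5.1 returns to known spanning sources and restricts attention to bounded problems with a fixed margin. There, finitely many sample sizes suffice, and identification survives errors in the values and perturbations of the source.

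The idea behind these results is that an equality of values at a generic source is a polynomial identity. It therefore persists when we move the signal probabilities while *freezing* the agent's behavior. We can then move one state's probabilities at a time, and so hear states whose contribution to $W$ is exponentially small.

## 2 The Questions

A decision-maker (DM) has a set $\Theta=\{1,\dots,n\}$ of $n\ge2$ states, a full-support prior $\mu$, a utility $u$, and a finite set of actions, from which we discard duplicates and dominated actions. A *source* $\pi$ consists of a set $S$ of $m\ge 2$ signals and a full-support distribution $\pi_\theta\in\Delta(S)$ for each state. We call these distributions its *rows*.

The prior and the utility matter only through their product, so we identify an action with the vector $a=(\mu(\theta)u(a,\theta))_\theta$. A *decision problem* is thus a finite nonempty set $A\subset\mathbb R^\Theta$, each element of which uniquely maximizes $a\cdot x$ for some $x\in\mathbb R^\Theta_{++}$. Translating $A$ amounts to adding an action-independent payoff. If $\mu$ is known, recovering $A$ recovers $u$.

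Let $W_{\pi,A}(k)$ be the DM's gain in expected utility from observing $k$ draws before acting. We call the sequence $W_{\pi,A}$ her *value curve*.

> **Hearing the problem:** if we know $\pi$, does the value curve determine $A$ up to translation?
>
> **Hearing the source too:** if we know none of $\Theta$, $S$ and $\pi$, does the value curve determine them as well, up to relabeling?

### 2.1 Restating the Questions

A sample is summarized by its vector of counts $c\in\mathbb N^S$, where $\mathbb N$ includes $0$. Write $|c|=\sum_s c_s$ and $p^c=\prod_s p_s^{c_s}$, and let $\binom kc$ be the multinomial coefficient. The likelihood vector is $x(c)=(\pi_\theta^c)_\theta$. With $V_A(x)=\max_{a\in A}a\cdot x$,
$$W_{\pi,A}(k)=\sum_{|c|=k}\binom kc V_A(x(c))-V_A(1,\dots,1).$$
For $f\colon\mathbb N^S\to\mathbb R$, put
$$B_kf(p)=\sum_{|c|=k}\binom kc f(c)\,p^c.$$

Let $\ell^{\theta\eta}=\log\pi_\eta-\log\pi_\theta\in\mathbb R^S$. The linear map $y(c)=(\ell^{1\eta}\cdot c)_{\eta\neq1}$ records the change in log-odds.

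**Definition 2.1.** A source is *spanning* if $y(\mathbb R^S_+)=\mathbb R^{n-1}$.

In that case $y(\mathbb R^S_{++})=\mathbb R^{n-1}$ as well. Every informative two-state source is spanning. In general, spanning requires $m\ge n$, and for each $m\ge n$ the spanning sources form a nonempty open set.

The *free entries* of a source are the $n(m-1)$ probabilities left after dropping the last signal.

**Definition 2.2.** A source is *generic* if

- (G1) its free entries are algebraically independent over $\mathbb Q$; and
- (G2) the $nm$ numbers $\log\pi_\theta(s)$ are algebraically independent over $\mathbb Q$.

Almost every source is generic, because each of the countably many forbidden relations is the zero set of a nonzero analytic function. For (G2), note that analytic continuation around $\{\pi_\theta(s)=0\}$ shifts one logarithm and fixes the others, so the logarithms satisfy no polynomial identity.

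We use two elementary facts. First, under (G1) the entries of $\ell^{\theta\eta}$, $\theta\ne\eta$, are linearly independent over $\mathbb Q$. Indeed, an integer relation $b$ gives $\pi_\theta^b=\pi_\eta^b$. By (G1), $p^b$ is then constant on the open simplex, so $b=0$. These entries also take both signs, since $\pi_\theta\cdot\ell^{\theta\eta}<0<\pi_\eta\cdot\ell^{\theta\eta}$.

The second fact concerns large samples. State $\theta$ *leads* at a frequency $q\in\Delta(S)$ if $q\cdot\log\pi_\theta>q\cdot\log\pi_\eta$ for all $\eta\neq\theta$. An interior $q$ is *regular* if these $n$ scores are distinct. A function $f$ on $\mathbb N^S$ *settles on $\gamma$ at $q$* if $f(c)=\gamma$ whenever $|c|$ is large and $c/|c|$ lies in some fixed neighborhood of $q$.

If $\theta$ leads at $q$, then after large samples with frequencies near $q$, every optimal action is optimal in state $\theta$. If $q$ is regular and $b\neq0$, then the sign of $b\cdot x(c)$ settles at $q$, on the sign of $b_\theta$ for the highest-scoring $\theta$ with $b_\theta\ne0$. In particular, the optimal action settles at every regular frequency.

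## 3 The Answer for a Known Source

We first show that the contributions of different states cannot offset one another, except through constants.

**Lemma 3.1.** *Let $\pi$ satisfy (G1). Let each $f_\theta\colon\mathbb N^S\to\mathbb R$ take finitely many values, and suppose $\sum_\theta B_kf_\theta(\pi_\theta)=0$ for all large $k$. If $f_\theta$ settles on $\gamma$ at some frequency, then $B_kf_\theta(\pi_\theta)=\gamma$ for all large $k$.*

*Proof.* The values of the functions span a finite-dimensional vector space over the field $\mathbb Q(\pi)$. Choose a basis in which all their coordinates lie in $\mathbb Z[\pi]$. Hypothesis and conclusion are $\mathbb Q(\pi)$-linear, so we may treat one coordinate at a time. Thus assume $f_\theta(c)=E_{\theta,c}(\pi)$ and $\gamma=E(\pi)$, where $E$ and the $E_{\theta,c}$ come from a finite list of integer polynomials in the free entries. Let $d$ bound their degrees.

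For a variable source $\rho$, set
$$T_{\theta,k}(\rho)=\sum_{|c|=k}\binom kc E_{\theta,c}(\rho)\,\rho_\theta^c .$$
By (G1), $\sum_\theta T_{\theta,k}$ is the zero polynomial for large $k$. Now $T_{\theta,k}$ has degree at most $d$ in each row other than $\rho_\theta$. Since it equals $-\sum_{\eta\neq\theta}T_{\eta,k}$, it has degree at most $d$ in $\rho_\theta$ too.

Suppose $f_\theta$ settles on $\gamma$ at $q$. By the law of large numbers, $T_{\theta,k}(\rho)\to E(\rho)$ whenever $\rho_\theta$ is near $q$. Polynomials of bounded degree that converge on an open set converge coefficient by coefficient. The coefficients are integers, so $T_{\theta,k}=E$ for all large $k$. ∎

Next we describe the posteriors that samples can produce.

**Lemma 3.2.** *Let $\pi$ be generic and spanning.*

1. *For any nonempty open $O\subset\mathbb R^{n-1}$ and any $L$, no nonzero polynomial vanishes on $\{c\in\mathbb N^S: y(c)\in O,\ \min_s c_s\ge L\}$.*
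2. *A hyperplane through the origin of $\mathbb R^\Theta$ contains $x(c)$ for at most $n-1$ vectors $c$.*

*Proof.* (1) The group $y(\mathbb Z^S)$ is dense. Otherwise, by Kronecker's theorem, some nonzero linear functional is integer-valued on it. As $y$ is onto, a nonzero integer vector $b$ then lies in the row space of the matrix of $y$. Append $b$ as a row, and take $n$ columns including one where $b$ is nonzero. The resulting determinant vanishes. But it is a nonzero integer polynomial in the entries of $y$, which are algebraically independent by (G2).

Take $q\in\mathbb R^S_{++}$ with $y(q)=0$. By Dirichlet's approximation theorem, arbitrarily large multiples of $q$ come arbitrarily close to $\mathbb Z^S$. So there are integer vectors with all coordinates arbitrarily large and with $y$ arbitrarily small. Call them *padding vectors*. Density and padding give a point $c^0$ of the set in the statement.

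For each $\varepsilon>0$, the set $\{v\in\mathbb N^S:\|y(v)\|<\varepsilon\}$ spans $\mathbb R^S$. Indeed, by padding, every integer vector with $\|y\|<\varepsilon/2$ is a difference of two of its elements. An arbitrary integer vector $c$ equals $jc'+(c-jc')$. Both $c'$ and $c-jc'$ have $\|y\|<\varepsilon/2$ if $j$ is large and $y(c')$ is close enough to $y(c)/j$.

Given a degree $d$, pick a basis $v^1,\dots,v^m$ from this set with $\varepsilon$ small. All points $c^0+\sum_i j_iv^i$ with $j_i\in\{0,\dots,d\}$ then lie in the set in the statement. A polynomial of degree at most $d$ that vanishes on such a grid is zero.

(2) Let $c^1,\dots,c^n$ be distinct. The functions $p^{c^i}$ are linearly independent on the simplex. To see this, note that a nonzero polynomial vanishing there is divisible by $1-\sum_sp_s$. Its Newton polytope is therefore $m$-dimensional, so it has at least $m+1>n$ terms. It follows that $\det(\rho_\theta^{c^i})_{\theta,i}$ is a nonzero integer polynomial in the free entries of $\rho$. By (G1), $x(c^1),\dots,x(c^n)$ are linearly independent. ∎

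Finitely many hyperplanes through the origin cut $\mathbb R^\Theta_{++}$ into open *chambers*. The next proposition applies to any rule that is constant on chambers, optimal or not.

**Proposition 3.3.** *Let $\pi$ be generic and spanning, and let $g\colon\mathbb R^\Theta_{++}\to\mathbb R^\Theta$ be constant on each chamber. If*
$$\sum_{|c|=k}\binom kc\, g(x(c))\cdot x(c)$$
*is the same for all large $k$, then $g$ takes the same value on all chambers.*

*Proof.* Subtracting a constant from $g_1$, we may assume the sum is zero. Each function $g_\theta(x(\cdot))$ takes finitely many values, by Lemma 3.2(2), and settles at regular frequencies. Fix $\theta$ and put $p=\pi_\theta$. Lemma 3.1 gives a constant $\gamma$ such that $f=g_\theta(x(\cdot))-\gamma$ satisfies $B_kf(p)=0$ for large $k$.

Let $\Omega$ be the open dense set of $t\in\mathbb R^{n-1}$ for which $(1,e^{t})$ lies in a chamber, where the exponential is taken coordinatewise. Put $h(t)=g_\theta(1,e^t)-\gamma$. This function is locally constant on $\Omega$, and $f(c)=h(y(c))$ when $y(c)\in\Omega$. We must show that $h=0$ on $\Omega$.

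Taking coordinates over $\mathbb Q(p)$ as before, assume that the finitely many values of $f$ and $h$ lie in $\mathbb Z[p]$. Since $\sum_sp_s=1$, we can fix for each value $v$ a representation
$$v=\sum_{|b|=d}E_b(v)\,p^b$$
with integer coefficients and a common degree $d$. For large $k$, the homogeneous polynomial
$$\sum_{|c|=k}\sum_{|b|=d}\binom kc E_b(f(c))\,X^{b+c}$$
vanishes at $p$. By (G1) it vanishes on the simplex, and hence identically. Multiplying its coefficient of $X^C$ by $\prod_s C_s!/k!$, we obtain
$$\sum_{|b|=d}E_b\big(f(C-b)\big)\,(C)_b=0,\qquad (C)_b:=\prod_sC_s(C_s-1)\cdots(C_s-b_s+1), \tag{1}$$
for every $C\in\mathbb N^S$ whose coordinates are all large.

Take any $t$ with $t-y(b)\in\Omega$ for all $|b|=d$. Such $t$ are dense. When $y(C)$ is near $t$, the coefficients in (1) are the constants $E_b(h(t-y(b)))$. By Lemma 3.2(1), equation (1) with these constants is a polynomial identity in $C$. The polynomials $(C)_b$ have distinct leading monomials, so all the constants vanish. Thus each locally constant function $E_b(h(\cdot))$ vanishes on a dense subset of $\Omega$, and $h=0$. ∎

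**Theorem 3.4.** *Let $\pi$ be generic. If $\pi$ is spanning, then any two decision problems with the same value curve are translates. If $\pi$ is not spanning, then two decision problems with different numbers of actions share a value curve.*

*Proof.* Let $\pi$ be spanning and $W_{\pi,A}=W_{\pi,A'}$. Let $a(x)$ and $a'(x)$ be optimal choices at $x$. Apply Proposition 3.3 to $g=a-a'$, using all indifference hyperplanes of both problems. It gives a vector $\gamma$ with $a(x)=a'(x)+\gamma$ off those hyperplanes. Every action is uniquely optimal on an open set, so $A=A'+\gamma$.

If $\pi$ is not spanning, choose $x^*\in\mathbb R^\Theta_{++}$ whose log-odds lie outside the closed cone $y(\mathbb R^S_+)$. Let $A=\{e_\theta/x^*_\theta:\theta\in\Theta\}$, where the $e_\theta$ are unit vectors. Add the action with coordinates $(1+\varepsilon)/(nx^*_\theta)$. For small $\varepsilon>0$, all $n+1$ actions are undominated, and the new one is optimal only near the ray through $x^*$. No $x(c)$ lies there, so the value curve is unchanged. ∎

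Genericity cannot simply be dropped. With two states and a symmetric binary source, a problem and its mirror image have the same value curve.

## 4 Doing Without Knowledge of the Source

Now suppose we see only the value curve. Some restriction on payoffs is needed, since the row of a state in which all actions pay the same never enters $W$. We use the following sufficient condition.

**Definition 4.1.** A decision problem is *responsive* if no action is optimal in two different states.

Guessing the state is responsive, whatever the positive penalties for the various errors. Any number of intermediate actions may be added.

We will recognize each row of the source from a large-deviation rate, so we begin with two lemmas about such rates. Call $\ell\in\mathbb R^m$ *admissible* if its entries take both signs and are linearly independent over $\mathbb Q$. For $p\in\mathbb R^m_{++}$, define
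$$M_\ell(p)=\min_{\tau\in\mathbb R}\sum_sp_se^{\tau\ell_s}.$$
The minimizer $\tau(p)$ is unique and analytic. With $w(p)=(e^{\tau(p)\ell_s})_s$, the first-order condition and the envelope theorem give
$$\sum_sp_s\ell_sw_s(p)=0,\qquad \nabla M_\ell(p)=w(p). \tag{2}$$
The level sets of $\tau$ are therefore the positive parts of the hyperplanes $H_\tau=\{p:\sum_sp_s\ell_se^{\tau\ell_s}=0\}$. We write $p\ell$ for the vector $(p_s\ell_s)_s$.

A *Nash function* is a real-analytic function that is algebraic over the polynomials. Locally, Nash functions are closed under differentiation, composition and the implicit function theorem (Bochnak, Coste and Roy (1998)).

**Lemma 4.2.** *Let $\ell$ be admissible and let $U\subset\mathbb R^m_{++}$ be an open ball. Let $G(p,\omega)$ be a polynomial in $\omega\in\mathbb R^m$ whose coefficients are Nash functions of $p\in U$. If $G(p,w(p))=0$ on $U$, then $G$ vanishes on*
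$$Y=\{(p,\omega)\in U\times\mathbb R^m:\ p\ell\cdot\omega=0\}.$$
*In particular, if $v$ is Nash and $v(p)\cdot w(p)=0$ on $U$, then $v(p)$ is a multiple of $p\ell$.*

*Proof.* First let $G$ be polynomial in $p$ as well. For $\tau$ in an interval, $G(\cdot,e^{\tau\ell})$ vanishes on an open piece of $H_\tau$, hence on all of it. Eliminate $p_m$ using the equation of $Y$. The result is a polynomial in $p_1,\dots,p_{m-1}$ whose coefficients are Laurent polynomials in $\omega$ that vanish at $\omega=e^{\tau\ell}$ for these $\tau$. By admissibility, distinct monomials give distinct exponentials in $\tau$, so these coefficients are zero. Hence $G=0$ on the dense part of $Y$ where $\omega_m\ne0$, and so on $Y$.

In general, $Y$ is a connected analytic manifold, so its analytic functions form an integral domain. In that domain $G$ is algebraic over the polynomial functions. If $G\not\equiv0$ on $Y$, a relation $\sum_iP_iG^i=0$ of least degree has $P_0\not\equiv0$ on $Y$. But $P_0(p,w(p))=0$ on $U$, which contradicts the first paragraph. ∎

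**Lemma 4.3.** *Let $\ell,\ell'\in\mathbb R^m$ be admissible. Let $\varphi$ be a Nash local diffeomorphism from a connected open subset of the open simplex into the open simplex. If $M_\ell=M_{\ell'}\circ\varphi$, then $\varphi$ is a permutation of the coordinates.*

*Proof.* *The case $m=2$.* Put $t=p_1$ and $\psi=\varphi_1$. Then $M_\ell$ is a constant multiple of $t^\alpha(1-t)^{1-\alpha}$, where $\alpha=\ell_2/(\ell_2-\ell_1)\in(0,1)$ is irrational. Define $\alpha'$ likewise.

Regard $t$ and $\psi$ as nonconstant meromorphic functions on the compact Riemann surface of $\psi$. Taking residues of logarithmic differentials gives, at every point,
$$\alpha\operatorname{ord}t+(1-\alpha)\operatorname{ord}(1-t)=\alpha'\operatorname{ord}\psi+(1-\alpha')\operatorname{ord}(1-\psi).$$
The left side is negative exactly at the poles of $t$, where it equals $\operatorname{ord}t$. So $t$ and $\psi$ have the same poles with the same multiplicities, and hence the same degree.

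Looking at a zero of $t$, and swapping the target coordinates if necessary, we find that $\alpha/\alpha'$ is rational. Then $(1-\alpha')/\alpha$ and $(1-\alpha)/\alpha'$ are irrational. Hence $t$ and $\psi$ have the same zeros, and so do $1-t$ and $1-\psi$. Summing over the zeros of $t$ gives $\alpha=\alpha'$, so the multiplicities agree and $\psi/t$ is constant. At a zero of $1-t$, this constant is $1$.

*The case $m\geq3$.* Extend $\varphi$ to a map $\Phi$ that is homogeneous of degree one, and work on a small ball $U$. Let $\tau'$ and $w'$ be the minimizer and gradient for $\ell'$, evaluated at $\Phi(p)$. Differentiating $M_\ell=M_{\ell'}\circ\Phi$ gives
$$w'(p)=Q(p)w(p),\qquad Q=(D\Phi^{\top})^{-1}.$$
We first replace the Nash matrix $Q(p)$ by a constant one.

Along a segment in $H_\tau\cap U$, the vector $w$ is constant. So $w'_1=e^{\tau'\ell'_1}$ and $w'_2=e^{\tau'\ell'_2}$ are Nash functions of one variable, and hence algebraically dependent. As $\ell'_1/\ell'_2$ is irrational, $\tau'$ must be constant along the segment. Therefore the directional derivatives of $Q$ satisfy
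$$\big(\partial_\xi Q(p)\big)\,\omega=0\quad\text{for}\quad\xi=\ell_j\omega_je_i-\ell_i\omega_ie_j$$
when $\omega=w(p)$. By Lemma 4.2 this holds throughout $Y$. For $\omega\ne0$, these directions span $\{\xi:\xi\ell\cdot\omega=0\}$. It follows that $Q(p)\omega=Q(\tilde p)\omega$ whenever $\omega$ is orthogonal to both $p\ell$ and $\tilde p\ell$.

Let $\nu(p)$ be a row of $Q(p)$. We have just shown that any two of the lines $\nu(p)+\mathbb R\,p\ell$ meet. Fix two with different directions, and let $\bar\nu$ be their common point. Any other such line whose direction lies outside their plane must pass through $\bar\nu$. Since $m\ge3$, this covers a dense set of $p$. By (2) and continuity, $\nu(p)\cdot w(p)=\bar\nu\cdot w(p)$ on $U$. Thus $w'=\bar Qw$ for a constant matrix $\bar Q$.

Put $F_j(\tau)=\sum_s\bar Q_{js}e^{\tau\ell_s}$. On an interval we have $\ell'_i\log F_j=\ell'_j\log F_i$. Hence $\ell'_i\,dF_j/F_j=\ell'_j\,dF_i/F_i$ on $\mathbb C$. The residues of $dF_j/F_j$ are integers and $\ell_i'/\ell_j'$ is irrational for $i\neq j$, so no $F_j$ has a complex zero. By Hadamard's factorization theorem, each is a single exponential: $F_j=b_je^{\tau\ell_{\sigma(j)}}$ with $b_j>0$. The ratio $\ell_{\sigma(j)}/\ell'_j$ does not depend on $j$, so $\sigma$ is a permutation.

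Relabel the target coordinates so that $\sigma$ is the identity. The first-order condition for $\ell'$ now reads $\sum_sb_s\Phi_s\ell_sw_s=0$. Lemma 4.2 gives $b_s\Phi_s(p)=\lambda(p)p_s$ for a scalar $\lambda(p)$. Then $M_{\ell'}\circ\Phi=\lambda M_\ell$, so $\lambda=1$. Finally, $\sum_s\Phi_s=\sum_sp_s$ on $U$ forces every $b_s=1$. Analyticity extends the conclusion to the whole domain. ∎

**Theorem 4.4.** *Let $\pi$ be generic and spanning, and let $A$ be responsive. Let $\pi'$ be a source with $n'$ states and $m'$ signals, and let $A'$ be a responsive problem on its states. Assume either that*

- *(a) $\pi'$ satisfies (G1), with $n'$ and $m'$ arbitrary; or that*
- *(b) $n'\le n$ and $m'\le m$, with $\pi'$ otherwise arbitrary.*

*If $W_{\pi,A}=W_{\pi',A'}$, then $n'=n$ and $m'=m$. Moreover, after relabeling states and signals, $\pi'=\pi$ and $A'$ is a translate of $A$.*

*Proof.* Translate both problems so that the best payoff in each state is $0$. Fix an optimal action $a$ after each count vector $c$, and let $f_\theta(c)=-a_\theta\ge0$ be its regret in state $\theta$. Define $f'_{\theta'}$ likewise. Equality of the curves says that, for some constant $\kappa$ and all $k$,
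$$\sum_\theta B_kf_\theta(\pi_\theta)=\sum_{\theta'}B_kf'_{\theta'}(\pi'_{\theta'})+\kappa. \tag{3}$$
Expected regret tends to zero for a source with distinct rows. So $\kappa=0$ as soon as we know that $\pi'$ satisfies (G1).

**Step 1: moving the sources.** Let $K\subset\mathbb R$ be the field generated by the entries of $\pi$, $\pi'$, $A$ and $A'$. It contains $\kappa$. Extend the free entries of $\pi$ to a transcendence basis $z^0$ of $K$ over $\mathbb Q$.

Every $\alpha\in K$ extends to a Nash germ $\alpha(z)$ at $z^0$ with $\alpha(z^0)=\alpha$, compatibly with the field operations. To see this, take a primitive element of $K$ over $\mathbb Q(z^0)$. It is a simple root of its minimal polynomial, so the implicit function theorem continues it. We identify $K$ with the resulting field of germs. This field is closed under partial differentiation, and *a nonzero element does not vanish at $z^0$*.

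Take a small open box $Z$ around $z^0$ on which the finitely many generators are defined, and on which positive probabilities and regrets remain positive. We shrink $Z$ finitely many times below. Set
$$R_{\theta,k}(z)=\sum_{|c|=k}\binom kc\,f_\theta(c)(z)\,\pi_\theta(z)^c,$$
and define $R'_{\theta',k}$ likewise. The action taken after $c$ is frozen: only its regret and the signal probabilities move. The vectors $\ell^{\theta\eta}$ also keep their original values. Each instance of (3) is a polynomial relation among the generators, so
$$\sum_\theta R_{\theta,k}=\sum_{\theta'}R'_{\theta',k}+\kappa\qquad\text{on $Z$, for every }k. \tag{4}$$

By the Jacobian criterion, elements of $K$ are algebraically independent over $\mathbb Q$ exactly when their differentials are linearly independent over $K$. In particular, each row of a source satisfying (G1) defines a submersion of $Z$ into the simplex.

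**Step 2: differentiation preserves the decay rate of regret.** A *vector field* $\partial$ will always have coefficients in $K$. Consider an operator
$$\mathcal L=(\partial_1-\beta_1)\cdots(\partial_d-\beta_d),\qquad\beta_i\in K,\quad d\ge0,$$
with $\partial_i\pi_\theta\neq0$ for every $i$. We claim that, on an open dense subset of $Z$,
$$|\mathcal LR_{\theta,k}(z)|^{1/k}\longrightarrow\max_{\eta\ne\theta}M_{\ell^{\theta\eta}}(\pi_\theta(z))>0. \tag{5}$$
The proof uses only (G1) and responsiveness, so it also applies to $\pi'$ when $\pi'$ satisfies (G1).

Write $p=\pi_\theta(z)$, and shrink $Z$ so that $p\cdot\ell^{\theta\eta}<0$ for all $\eta\neq\theta$. On the open simplex, the analytic function $M_\ell$ equals $1$ exactly where $\ell\cdot p=0$. So two of the functions in (5) either come from positively proportional vectors or agree only on a closed nowhere dense set. We may therefore take $z$ such that the maximum is attained by one vector $\ell$, up to positive scaling.

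Put $q^*=(p_sw_s(p)/M_\ell(p))_s$. With $D$ denoting relative entropy,
$$D(q\|p)=D(q\|q^*)+\tau(p)\,\ell\cdot q-\log M_\ell(p),\qquad\tau(p)>0,\quad \ell\cdot q^*=0.$$
The same formula holds for each of the other vectors. Hence $q^*$ uniquely minimizes $D(\cdot\|p)$ on
$$\mathcal E=\bigcup_{\eta\neq\theta}\{q\in\Delta(S):\ell^{\theta\eta}\cdot q\ge0\},$$
with value $-\log M_\ell(p)$.

Outside $\mathcal E$, state $\theta$ leads and $f_\theta$ settles on $0$. Arbitrarily near $q^*$ there are regular frequencies at which another state leads. There $f_\theta$ settles on a positive value, by responsiveness. Now apply the standard bounds
$$(k+1)^{-m}e^{-kD(c/k\,\|\,p)}\le\binom kcp^c\le e^{-kD(c/k\,\|\,p)}.$$
The sum $R_{\theta,k}$ has at most $(k+1)^m$ terms, all nonnegative, and there are finitely many regrets. Therefore $R_{\theta,k}^{1/k}\to M_\ell(p)$. Moreover, the terms with $c/k$ outside any given neighborhood of $q^*$ carry a vanishing share of the sum.

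Applying $\mathcal L$ multiplies each nonzero term by
$$\prod_{i=1}^d\Big(\sum_sc_s\frac{\partial_ip_s}{p_s}\Big)+O(k^{d-1}),$$
uniformly in $c$. Consequently,
$$\frac{\mathcal LR_{\theta,k}}{k^dR_{\theta,k}}\longrightarrow\prod_{i=1}^d\frac{w(p)\cdot\partial_ip}{M_\ell(p)}.$$

It remains to check that, for each of the finitely many possible $\ell$, none of these analytic factors vanishes identically on $Z$. Suppose one did. Compose $\partial_ip$ with a local Nash section of $z\mapsto p$ through $z^0$, and extend homogeneously off the simplex. Lemma 4.2 then shows that $\partial_ip(z^0)$ is a multiple of $\pi_\theta\ell$. Its entries sum to zero, whereas $\pi_\theta\cdot\ell<0$, so it is the zero vector. This is impossible, because $\partial_ip$ has an entry that is a nonzero element of $K$. The claim follows.

**Step 3: matching the states.** Say that a sequence of germs is *carried by* a row $\rho$ of either source if it has the form
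$$\sum_{j=1}^J\alpha_jP_{j,k}(\rho).$$
Here the nonzero $\alpha_j\in K$ do not depend on $k$, and the $P_{j,k}$ are polynomials with rational coefficients. Grouping counts by the action taken shows that every term of (4) is carried by a row.

By the chain rule, each operator $\partial-\beta$ preserves this property. If $\partial\rho=0$, the operator $\partial-\partial\alpha_1/\alpha_1$ lowers $J$. Suppose, then, that we have finitely many sequences, each carried by a row, and for each of these rows a vector field annihilating it. Treating the sequences one after another, we obtain a single operator $\mathcal L$, built from these fields, that annihilates all of them for every $k$.

Let $\mathcal T_\theta$ be the $K$-span of the differentials of the entries of $\pi_\theta$, and define $\mathcal T'_{\theta'}$ likewise. The spaces $\mathcal T_\theta$ are independent and have dimension $m-1$.

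Suppose some $\mathcal T_\theta$ lies in no $\mathcal T'_{\theta'}$. Then every other row of either source is annihilated by a vector field that does not annihilate $\pi_\theta$. The resulting operator removes all terms of (4) except $R_{\theta,k}$. So $\mathcal LR_{\theta,k}=0$ for all $k$, contrary to (5). Hence each $\mathcal T_\theta$ lies in some $\mathcal T'_{\theta'}$.

In case (a), the same argument places each $\mathcal T'_{\theta'}$ in some $\mathcal T_\theta$. By independence, the inclusions are equalities and define a bijection of states. In case (b), $\dim\mathcal T'_{\theta'}\le m'-1\le m-1$, so the inclusions are equalities, and $n'\le n$ makes them a bijection. The Jacobian criterion then gives (G1) for $\pi'$.

In both cases $n'=n$, $m'=m$ and $\kappa=0$. Label the states so that $\mathcal T'_\theta=\mathcal T_\theta$, and identify the two signal sets arbitrarily. On the box $Z$, the row $\pi'_\theta$ depends only on the coordinates belonging to $\pi_\theta$. Thus
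$$\pi'_\theta(z)=\varphi_\theta(\pi_\theta(z))$$
for a Nash local diffeomorphism $\varphi_\theta$.

**Step 4: recovering each row.** Let $\partial$ be differentiation with respect to one free entry of $\pi_\theta$. It annihilates every row of both sources except $\pi_\theta$ and $\pi'_\theta$, and it annihilates neither of those. The construction in Step 3 gives an operator $\mathcal L$, built from $\partial$, with $\mathcal LR_{\theta,k}=\mathcal LR'_{\theta,k}$ for all $k$.

Apply (5) to both sides, and pass to an open set on which each maximum is attained by a fixed vector. There $M_\ell=M_{\ell'}\circ\varphi_\theta$ for admissible $\ell$ and $\ell'$. By Lemma 4.3 and analyticity, $\varphi_\theta$ is a coordinate permutation $\sigma_\theta$. Evaluating at $z^0$ gives $\pi'_\theta=\sigma_\theta\pi_\theta$.

**Step 5: aligning the signals.** Put $h_\theta(c)=f_\theta(c)-f'_\theta(\sigma_\theta c)$. Equation (3) becomes $\sum_\theta B_kh_\theta(\pi_\theta)=0$. The function $h_\theta$ settles on $0$ at $\pi_\theta$. By Lemma 3.1, it cannot settle on any other value anywhere.

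If $q$ is regular for $\pi$ and $\sigma_\theta q$ is regular for $\pi'$, then both terms of $h_\theta$ settle at $q$, necessarily on the same value. By responsiveness, $\theta$ leads at $q$ under $\pi$ if and only if it leads at $\sigma_\theta q$ under $\pi'$. Hence the two full-dimensional polytopes
$$\{q\in\Delta(S):\ell^{\theta\eta}\cdot q\le0\ \ \forall\eta\neq\theta\},$$
$$\{q\in\Delta(S):(\sigma_\theta^{-1}\sigma_\zeta\log\pi_\zeta-\log\pi_\theta)\cdot q\le0\ \ \forall\zeta\neq\theta\}$$
coincide.

Fix $\eta\ne\theta$. Since $\pi$ is spanning, there is an interior frequency at which $\theta$ and $\eta$ tie and all other states score less. So $\ell^{\theta\eta}$ defines a facet that meets the interior of the simplex. For some $\zeta\neq\theta$, it is therefore proportional to $\xi-\log\pi_\theta$, where $\xi=\sigma_\theta^{-1}\sigma_\zeta\log\pi_\zeta$. Writing $X_{\theta s}=\log\pi_\theta(s)$, we have, for $s\neq t$,
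$$(X_{\eta s}-X_{\theta s})(\xi_t-X_{\theta t})-(X_{\eta t}-X_{\theta t})(\xi_s-X_{\theta s})=0.$$
By (G2), this is an identity in the indeterminates $X$. Its coefficient of $X_{\theta t}$ is $\xi_s-X_{\eta s}$. So $\xi_s$ is the indeterminate $X_{\eta s}$ for every $s$. This means that $\zeta=\eta$ and $\sigma_\eta=\sigma_\theta$.

One relabeling of the signals therefore gives $\pi'=\pi$. Theorem 3.4 now shows that $A'$ is a translate of $A$. ∎

Some condition like (a) or (b) is needed, because splitting a signal into two equally likely copies changes no value.

Rankings alone deliver everything except the unit of utility. A *ranking of sample sizes* records how the DM compares "$k$ draws for sure" with "$j$ draws with probability $r$, and otherwise none," for all $k\le j$ and all rational $r\in[0,1]$.

**Corollary 4.5.** *The positive part of Theorem 3.4, and Theorem 4.4, remain true with rankings of sample sizes in place of value curves, provided that "translate" is replaced by "translate of a positive multiple."*

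*Proof.* The ranking gives the sign of $W(k)-rW(j)$. Since $W$ is nonnegative and nondecreasing, this determines $W$ up to a positive factor $\lambda$. Moreover, $\lambda W_{\pi,A}=W_{\pi,\lambda A}$. ∎

## 5 Identification from Finitely Many Sample Sizes

So far we have used infinitely many exact values and a source with transcendental entries. For a known source, neither is essential.

Finitely many sample sizes produce finitely many posteriors, so they can miss an action that is only barely useful. We therefore impose a margin. For $\delta>0$, let $\mathcal A_\delta$ be the set of problems $A\subset[-1,1]^\Theta$ in which each action beats all others by at least $\delta$ at some $x\in\Delta(\Theta)$. Let $\operatorname{dist}(A,A')$ be the least Hausdorff distance, in the sup norm, between $A$ and a translate of $A'$.

**Theorem 5.1.** *Let $\pi$ be generic and spanning, and let $\delta>0$. There are an integer $N$, a constant $C$ and a neighborhood of $\pi$ such that, for every source $\rho$ in that neighborhood and all $A,A'\in\mathcal A_\delta$,*
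$$\operatorname{dist}(A,A')\le C\max_{k\le N}\big|W_{\rho,A}(k)-W_{\rho,A'}(k)\big|.$$

*Proof.* Otherwise there are $\rho_j\to\pi$ and $A_j,A'_j\in\mathcal A_\delta$ with
$$\operatorname{dist}(A_j,A'_j)>j\max_{k\le j}\big|W_{\rho_j,A_j}(k)-W_{\rho_j,A'_j}(k)\big|. \tag{6}$$
The actions of a problem in $\mathcal A_\delta$ are $\delta$-separated, so their number is bounded. Along a subsequence, $A_j\to A$ and $A'_j\to A'$ action by action, with both limits in $\mathcal A_\delta$. The left side of (6) is bounded, so $W_{\pi,A}=W_{\pi,A'}$. By Theorem 3.4, the limits are translates.

After translating and relabeling $A'_j$, we can therefore write
$$A_j=\{a_{ij}\}_i,\qquad A'_j=\{a_{ij}+\varepsilon_jh_{ij}\}_i,\qquad h_{1j}=0,\qquad\max_i\|h_{ij}\|_\infty=1,$$
where $\varepsilon_j\to0$ and $\varepsilon_j\ge\operatorname{dist}(A_j,A'_j)>0$. Along a further subsequence, $h_{ij}\to h_i$.

Let $i(x)$ index an optimal action of $A$ at $x$. By Lemma 3.2(2), this action is unique at $x(c)$ for all but finitely many $c$. Hence, for each sufficiently large fixed $k$, the difference between the two expected payoffs from $k$ draws of $\rho_j$, divided by $\varepsilon_j$, converges to
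$$\sum_{|c|=k}\binom kc\,h_{i(x(c))}\cdot x(c).$$
By (6), this limit does not depend on $k$. Proposition 3.3 then makes all the $h_i$ equal. But $h_1=0$ and $\max_i\|h_i\|_\infty=1$. ∎

For each $\delta$, the sources that admit such a bound thus contain an open set of full measure among the spanning sources. That set includes sources with rational entries. The proof gives no estimate of $N$ or $C$.

## 6 Related Work

The question comes from Whitmeyer (2024), who also observes that rankings cannot reveal the scale of utility. His data are finite, but his experiments are known to the observer and fitted to the agent. Our data come from one source that is not fitted to the agent and, in Theorem 4.4, is not known. Gilboa and Lehrer (1991) and Azrieli and Lehrer (2008) characterize the valuations of information that decision problems generate. De Lara and Gossner (2020) and De Lara (2025) develop the duality between sets of payoff vectors and values of information, and we use the same representation of a decision problem.

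The value curve itself is studied by Moscarini and Smith (2002), Keppo, Moscarini and Smith (2008), and Baker (2022). The underlying large-sample theory goes back to Chernoff (1952) and Torgersen (1981), and $M_\ell$ is Chernoff's rate. That literature derives the curve from the primitives. We know of no earlier published result that recovers the primitives from the curve.

The closest inverse problem we know of is that of Larsen (2024). He shows that most finitely supported unbiased random walks on $\mathbb Z$ are determined by their return probabilities, and he too combines asymptotics with algebraic functions. His walk is one-dimensional and the statistic observed is known. Here the walk of log-odds has unknown dimension, and the function evaluated along it is unknown as well.

Finally, several tools are borrowed. Using algebraic independence to turn one coincidence into a family of them is familiar from generic rigidity (Connelly (2005)). The elimination in Step 3 of Theorem 4.4 adapts Abel's method for functional equations, as used in web geometry (Pereira and Pirio (2015)). The multinomial bounds in Step 2 are those of the method of types (Cover and Thomas (2006), Chapter 11).
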